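# Leader Effort in Multi-Agent Systems With Intermittent Communication: A Herding Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the leader's control effort can be reduced in the scheme of Xu, Zegers, Wu, Dixon and Topcu, where a mobile leader gives state information to dead-reckoning followers under a maximum dwell-time condition. The followers' observers, controllers and error bound are left unchanged. We consider a large, dense, planar team with a common gain and an invertible system matrix. The leader is a chain of integrators with fast sampling and no input or workspace constraints. We show that it can *herd* the followers onto a shorter route by withholding some true messages, or by biasing its messages. We find the optimal effort up to constant factors in both cases. The first result assumes independent zero-mean disturbances that change often enough. The second holds for all disturbances below an explicit threshold, which is sharp. As an example, take a linearized quadrotor, a long mission of order $T$ dwell times, and disturbances redrawn $T$ times per dwell time. A leader that schedules services from the estimates alone, as the existing algorithm does, needs an expected effort of at least order $T$ sweeps of the team. The optimum is of order $\sqrt T$ sweeps with true messages, and a bounded number of sweeps with biased messages.

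## I. Introduction

Mobile robots without absolute position sensors accumulate navigation error, and communication of limited range cannot correct it continuously. One remedy is to equip a single *leader* with such a sensor and let it visit the other agents, the *followers*. The leader then has to cross the whole team again and again, so its control effort becomes a central cost of the multi-agent system (MAS).

In [1], such a MAS is analyzed as a switched system. In [2], dwell-time conditions on the visits are encoded in metric temporal logic (MTL), and the leader's effort is minimized by a sequence of mixed-integer programs. The results in [3]–[5] remove the minimum dwell time, divide the work among several leaders, and relax dwell times using measured data. The optimization in [2], [3] treats the predicted motion of the followers as given. To our knowledge, none of these works uses the messages to change that motion in the leader's favor, or bounds the effort of all leaders from below.

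Building on the model of [2], we treat the reset of a follower's observer as a control input. An estimation error moves the follower, and the leader decides whether that error persists. It can therefore correct the errors that point away from a desired location and stay silent about the others. Every message is true and every dwell-time condition is met, yet the team gathers. A leader that may bias its messages gathers the team faster.

We bound the speed at which each kind of leader can displace a follower, and convert this speed into a lower bound on effort. We then synthesize leaders that match the bounds for true and for biased messages. Both merge the followers into fewer and fewer columns.

Several ingredients come from other areas. Nodes move toward a mobile relay in message ferrying [6], and false position data steer a vehicle in GPS spoofing [7]. Rectifying noise by measurement and an on-off decision is the principle of Maxwell's demon, used in feedback ratchets [8] and photon nudging [9]. Our exponential drift estimate follows Hajek [10]. The contribution here is to find this mechanism in the observer reset and to determine the resulting optimal effort.

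We evaluate the bounds for the robot and quadrotor models of [2]. The results are asymptotic, and concern large dense teams without practical constraints such as battery charging.

## II. Background and Problem Formulation

### A. Agent Dynamics

There are $Q$ followers with positions $x_i\in\mathbb R^2$ and a leader with position $y_0\in\mathbb R^2$. Their dynamics are
$$\dot x_i=Ax_i+Bu_i+d_i,\qquad y_0^{(r)}=u_0,$$
where $A\neq0$, $B$ has full row rank, $\|d_i(t)\|\le\bar d$, and $r\ge1$ is an integer. The input $u_0$ is unconstrained. We write $\lambda_{\max}$ and $\lambda_{\min}$ for the largest and smallest singular values.

### B. Sensing and Communication

At each sampling instant, the leader can measure the position of every follower within distance $R$. It *services* such a follower if it also switches on that follower's channel and sends a message.

The goal is the origin. A follower *arrives* when it enters the feedback region $\|x\|\le R_g$. There it receives its true state continuously and no longer needs the leader.

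### C. State Observer and Error Dynamics

The followers use the observer and controller of [2] with a common gain $k>0$:
$$\dot{\hat x}_i=A\hat x_i+Bu_i,\qquad u_i=-B^+(A+kI)\hat x_i,\qquad \hat x_i(0)=x_i(0).$$
A service resets $\hat x_i$ to the message. With $e_i\triangleq x_i-\hat x_i$, between services
$$\dot{\hat x}_i=-k\hat x_i,\qquad \dot e_i=Ae_i+d_i,\qquad \dot x_i=-kx_i+(A+kI)e_i+d_i.\tag{1}$$

Fix an error bound $V\in(0,R)$ and a maximum dwell time
$$0<\tau\le\frac1{\lambda_{\max}(A)}\ln\Big(1+\frac{\lambda_{\max}(A)V}{\bar d}\Big).$$
By [2, Theorem 1], true messages at most $\tau$ apart ensure $\|e_i\|\le V$. Time $0$ counts as a service for this purpose.

We choose units with $R=\tau=1$ and put $\eta\triangleq1-V$. The sampling period is $1/n$, and $k=1/T$ for an integer $T$.

### D. Problem Statement

Fix an effort exponent $p\ge1$, a density $\rho>0$, and a probability law $\mu$ on $\{\|d\|\le\bar d\}$ with zero mean and positive definite covariance. Fix also $K$, sufficiently large in terms of $A,V,\bar d$.

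The symbols $c,C$ denote positive constants that depend only on $A,V,\bar d,r,p,\rho,\mu,K$, and $C_0$ is a sufficiently large such constant. We write $f\asymp g$ for $cg\le f\le Cg$.

**Assumption 1.** The initial positions are $x_i(0)=x_c+q_i$. The offsets $q_i\in[-L,L]^2$ are pairwise at least $1$ apart, and $Q\ge\rho L^2$. Moreover,
$$L,T\ge C_0,\qquad n\ge C_0L^2,\qquad R_g=K(T+L),\qquad \|x_c\|=4R_g.$$
The leader knows the initial positions, and its initial state is that of the trajectory $e^{-kt}x_c$.

Assumption 1 holds throughout. It implies $Q\asymp L^2$, and it provides enough sampling instants to service the followers one at a time. All expectations refer to the following assumption.

**Assumption 2.** For an integer $\nu\ge1$, each $d_i$ is constant on the *blocks* $[l/\nu,(l+1)/\nu)$. Its values are independent over $i$ and $l$, with law $\mu$.

**Definition 1.** A causal leader is *admissible* if, for all disturbances bounded by $\bar d$, each follower satisfies $\|e_i\|\le V$ and waits at most one time unit for its next service until it arrives. An admissible leader is:

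- *truthful* if every message equals the follower's current state;
- *blind* if it is truthful and, until the first arrival, the followers serviced at each instant are determined by the initial data, the earlier messages and possibly an independent random seed.

Algorithm 1 of [2] computes its route from the estimates, and switches a channel on when it is close to that follower's estimate. Whenever it is admissible, it is therefore blind, whatever its horizon and practical constraints.

Every admissible leader completes the mission. Indeed, for large $K$, (1) gives
$$\|x_i(t)-e^{-kt}x_i(0)\|\le\big((\lambda_{\max}(A)+1)V+\bar d\big)T\le R_g/4,\tag{2}$$
and $3.75R_g\le\|x_i(0)\|\le4.25R_g$. Hence no follower arrives by time $T$, and all arrive by time $2T$. They remain in the feedback region because $kR_g>\bar d$.

**Problem 1.** Determine the least effort $J\triangleq\int_0^{2T}\|u_0\|^p\,dt$ of an admissible leader, and of a truthful one.

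The answers are values of one function of a *steering speed* $s\in[0,1]$:
$$F(s)\triangleq T\,\mathbf 1_{\{r=1\}}+L^{(r+1)p}\int_0^{\min\{T,L/s\}}\frac{dt}{(1+st)^{rp}},\tag{3}$$
where $L/0=\infty$. The first term is the cost of accompanying the team, and $L^{(r+1)p}$ is the order of the cost of one full sweep. The integrand is nonincreasing, so changing the upper limit by a constant factor changes $F$ by at most a constant factor.

## III. Steering Speed and Effort Analysis

In this section, we bound the displacement that a leader can cause (Theorem 1) and the effort needed in one dwell time (Theorem 2). The lower bounds follow from these two results.

For integers $0\le j<T$, let $Z_{i,j}$ be the maximum of $\|e^{kt}x_i(t)-x_i(0)\|$ over the service times $t\le j+1$ of follower $i$.

**Theorem 1.**

1. Every admissible leader satisfies $Z_{i,j}\le C(1+j)$.
2. Every truthful leader satisfies $\mathbb EZ_{i,j}\le C(1+j/\sqrt\nu)$, and $Z_{i,j}=0$ if $d_i\equiv0$.
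3. Every blind leader satisfies $\mathbb EZ_{i,j}\le C(1+j/\nu)$.

*Proof.* We omit the index $i$. By (1),
$$e^{kt}x(t)-x(0)=\int_0^te^{ku}(A+kI)e(u)\,du+\int_0^te^{ku}d(u)\,du.\tag{4}$$
Since $e^{ku}<3$ on $[0,T]$, the first claim follows.

For the second, let $W_l\triangleq\max_{t\in[l,l+1]}\|\int_l^td(u)\,du\|$ and $W_{-1}\triangleq0$. Doob's inequality gives $\mathbb EW_l\le2\bar d/\sqrt\nu$. For a truthful leader, $e(t)=\int_{t'}^te^{A(t-u)}d(u)\,du$, where $t'\ge t-1$ is the last service. Integration by parts gives, for $t\in[l,l+1]$,
$$\|e(t)\|\le C(W_{l-1}+W_l),\qquad\Big\|\int_l^te^{ku}d(u)\,du\Big\|\le CW_l.$$
Thus $Z_j\le C\sum_{l\le j}W_l$, however the service times are chosen.

For the third, let $0=t_0<t_1<\cdots$ be the follower's service times and $h_l\triangleq t_{l+1}-t_l$. Let $\mathcal F_t$ be generated by the seed, the entire disturbances of the other followers, and this follower's blocks that begin at or before $t$. No message sent between $t_l$ and $t_{l+1}$ depends on this follower's disturbance after $t_l$. Hence, up to time $T$, each $t_l$ is a stopping time and $t_{l+1}$ is determined by $\mathcal F_{t_l}$.

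Consider the part of the first integral in (4) over $[t_l,t_{l+1}]$. It is linear in the disturbance on that interval, with an $\mathcal F_{t_l}$-measurable kernel of norm at most $Ch_l$. The block containing $t_l$ contributes at most $Ch_l/\nu$. The later blocks contribute a martingale difference with conditional second moment at most $Ch_l/\nu$.

Sum over the indices with $t_{l+1}\le j+1$, which is an $\mathcal F_{t_l}$-measurable condition. Doob's inequality, applied to this martingale and to the second integral in (4), yields
$$\mathbb EZ_j\le C\Big(\frac{j+1}\nu+\sqrt{\frac{j+1}\nu}\Big)\le C(1+j/\nu).\qquad\blacksquare$$

Let $\gamma(t)\triangleq e^{kt}y_0(t)-x_c$ be the leader's position in the *team frame*. In this frame, an undisturbed follower with no estimation error rests at $q_i$.

**Theorem 2.** There is a constant $c_0\in(0,1]$ with the following property. Let $0\le j<T$ and $1\le b\le c_0L$. If $\gamma$ passes within distance $b$ of at least $Q/2$ of the points $q_i$ during $[j,j+1]$, then
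$$\int_j^{j+1}\|u_0\|^p\,dt\ge c\,L^{(r+1)p}b^{-rp}.$$

*Proof.* Divide $[j,j+1]$ into $m$ equal intervals. On one of them, write $y_0=\pi+g$, where $\pi$ is the Taylor polynomial of degree $r-1$ at the left endpoint. Let $U$ be the integral of $\|u_0\|$ over this interval. Both $\max\|g\|$ and $\int\|\dot g\|$ are at most $m^{1-r}U$. The curve $e^{kt}g(t)$ therefore has norm and length at most $\beta\triangleq6m^{1-r}U$.

Put $\gamma_0\triangleq e^{kt}\pi-x_c$. Each coordinate of $\dot\gamma_0$ vanishes identically or has at most $r-1$ zeros. The interval thus splits into at most $2r$ pieces on which both coordinates of $\gamma_0$ are monotone.

On one piece, the times at which $\gamma_0\in[-2L-\beta,2L+\beta]^2$ form an interval. During it, $\gamma$ has length at most $8L+5\beta$. At the other times in the piece, $\gamma$ is farther than $L\ge b$ from every $q_i$.

An arc of length $\ell$ passes within $b$ of at most $Cb(\ell+b)$ points that are pairwise at least $1$ apart. Summing over all pieces and intervals gives
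$$\frac Q2\le Cb\Big(mL+m^{1-r}\int_j^{j+1}\|u_0\|\,dt\Big).$$
Take $m=\lfloor c_0L/b\rfloor\ge1$, with $c_0$ so small that $CbmL\le Q/4$. Then $\int_j^{j+1}\|u_0\|\,dt\ge cL^{r+1}b^{-r}$, and Jensen's inequality completes the proof. $\blacksquare$

**Theorem 3.**

1. Every admissible leader has $J\ge cF(1)$ for every disturbance.
2. Every truthful leader has $\mathbb EJ\ge cF(\nu^{-1/2})$, and has $J\ge cF(0)$ if the disturbances vanish.
3. Every blind leader has $\mathbb EJ\ge cF(\nu^{-1})$.

*Proof.* Let $s$ be the argument of $F$ in the claim. By Theorem 1 and Markov's inequality, each follower has $Z_{i,j}>4C(1+sj)$ with probability at most $1/4$. Hence, with probability at least $1/2$, at least half of the followers have $Z_{i,j}\le4C(1+sj)$. In the two deterministic claims this holds for all followers.

Each follower is serviced at some $t\in(j,j+1]$, and then $\|\gamma(t)-q_i\|\le3+Z_{i,j}$. Theorem 2 thus applies with $b=3+4C(1+sj)$, provided $j<T$ and $j\le cL/s$. Summing over these $j$ gives the integral term of (3).

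If $r=1$, consider one service in $(0,1]$ and one in $(T-1,T]$. By (2), the leader travels at least $cR_g\ge cT$ between them. Jensen's inequality gives $J\ge cT$. $\blacksquare$

The next theorem shows that even biased messages cannot hold the team together against large disturbances.

**Theorem 4.** If $\lambda_{\min}(A)V<\bar d$ and $T\ge L$, then there are constant disturbances for which every admissible leader has $J\ge cT^{p+1}$.

*Proof.* Choose a unit vector $\theta$ with $\|A^{\mathsf T}\theta\|=\lambda_{\min}(A)$, and put $\delta\triangleq(\bar d-\lambda_{\min}(A)V)/2$. Since $T\ge C_0$, we may assume $kV\le\delta$.

Label two followers so that $g\triangleq\theta^{\mathsf T}(x_1-x_2)$ starts nonnegative, and let $d_1=-d_2=\bar d\theta$. By (1), $\dot g\ge-kg+2\delta$. Thus $g\ge\delta T/2$ on $[T/2,T]$, while both followers have speed at most $C$.

Take $2r+1$ consecutive unit intervals in $[T/2,T]$. In every second one choose a service, alternating between the two followers. This gives $r+1$ times whose mutual distances lie in $[1,2r+1]$.

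After subtraction of a constant, the values of $\theta^{\mathsf T}y_0$ at these times alternate in sign and have magnitude at least $\delta T/4-C$. Their $r$-th divided difference therefore has magnitude at least $cT$. That divided difference annihilates polynomials of degree $r-1$, so by Taylor's formula its magnitude is at most $C\int\|u_0\|$ over the window. Each of $cT$ disjoint windows thus costs at least $cT^p$. $\blacksquare$

## IV. Controller Synthesis With Withheld or Biased Messages

In this section, we construct a route of effort at most $CF(s)$, and then give two rules that keep the followers near it. We fix a small constant $h\le1/3$ depending on $A,V,\bar d$, and then a small constant $\varepsilon>0$. For $s\in(0,1]$, put $v\triangleq\varepsilon s$.

### A. Targets and Route

We first assign to each follower a target $P_i(t)$ in the team frame, with $P_i(0)=q_i$ and speed at most $v$.

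Divide $[-L,L]$ into equal intervals of width $\omega_0\in(\eta/4,\eta/2]$, their number being a power of two. Place a vertical *column* at each midpoint, and attach each target to the column of the interval that contains its abscissa. Targets move horizontally with their columns.

In stage $l=0,1,\dots$, the columns start $\omega_l\triangleq2^l\omega_0$ apart. Consecutive pairs move toward each other at speed $v$ and merge. Stage $l$ ends when $vt=\omega_l-\omega_0/2$. When only the central column remains, the targets' ordinates are scaled linearly to zero over a time $L/v$.

The process ends before time $2L/v$, with every target within $\eta/4$ of the origin of the frame. Until it ends, the number of columns satisfies
$$m(t)\le\frac{CL}{1+st}.\tag{5}$$

Fix smooth functions $\varphi,\psi$ with compact support in $(0,1)$. On $[1/3,2/3]$, let $\varphi=1$ and let $\psi$ increase linearly from $-1$ to $1$.

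Sweep $j\ge1$ occupies $[jh-h/2,jh]$ and is divided equally among the columns present at time $jh$. For a column with abscissa $a$, the leader flies the loop $\gamma=(a\varphi,L\psi)$, rescaled to its share of the time. Between sweeps, and in all sweeps for which the targets have finished moving by time $jh$, it keeps $\gamma=0$.

Each sweep passes within $\eta/4$ of each $P_i(jh)$, at speed at most $CL^2$. Since $n\ge C_0L^2$, it contains a sampling instant $t_{i,j}$ at which the leader is within $\eta/2$ of
$$X_{i,j}\triangleq e^{-kt_{i,j}}\big(x_c+P_i(jh)\big).$$
These instants are deterministic. We also put $t_{i,0}\triangleq0$ and $X_{i,0}\triangleq x_i(0)$.

In a sweep with $m$ loops, the $r$-th derivative of $e^{-kt}\gamma$ has norm at most $CLm^r$. The other part of $y_0$ is $e^{-kt}x_c$, which costs at most $2T(k^r\|x_c\|)^p\le C(T\mathbf 1_{\{r=1\}}+L^p)$. Summing over the sweeps with (5), the effort of the route is
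$$J\le CF(s).\tag{6}$$

We also need a *direct sweep*, which has one loop for each follower that has not arrived. That loop is $\gamma=(e^{kt}\hat x_i(t)-x_c)\varphi$, whose coefficient is constant between services. The leader sends the true state at a sampling instant in the middle third of the loop, when it is exactly at the estimate. By (2), direct sweeps over the whole mission cost at most
$$CT\big((L+T)Q^r\big)^p.\tag{7}$$

From now on we omit the index $i$ and write
$$h_j\triangleq t_{j+1}-t_j\in[h/2,3h/2],\qquad z_j\triangleq x(t_j)-X_j,$$
$$w_j\triangleq\int_{t_j}^{t_{j+1}}e^{A(t_{j+1}-u)}d(u)\,du,\qquad G_j\triangleq e^{Ah_j}-e^{-kh_j}I.$$
Then
$$\|X_{j+1}-e^{-kh_j}X_j\|\le vh,\qquad G_j=h_j\big(A+O(h+k)\big),\tag{8}$$
where the implied constant depends only on $A$.

### B. Withholding True Messages

**Algorithm 1: Herding with true messages.** Use the route with $s=\nu^{-1/2}$. For $j=1,2,\dots$, considering only followers that have not arrived:

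1. At the start of sweep $j$, predict each follower's estimate at its instant $t_j$. If some prediction is farther than $\eta/2$ from $X_j$, raise an alarm and use direct sweeps from now on.
2. Otherwise fly sweep $j$, and measure each follower's error $e$ at its instant $t_j$.
3. If $j$ is odd and $z_{j-1}^{\mathsf T}G_je<0$, leave that follower's channel off. In every other case, send its true state.

**Theorem 5.** Let $A$ be invertible and $\nu\ge C_0\ln^2(LT)$. Then Algorithm 1 is admissible and truthful, and $\mathbb EJ\le CF(\nu^{-1/2})$.

*Proof.* At every scheduled instant the leader is within $\eta$ of the estimate. As long as $\|e\|\le V$, it is therefore within $\eta+V=1$ of the follower. No follower is skipped in two consecutive sweeps, so services are at most $3h\le1$ apart, which maintains $\|e\|\le V$. By induction, the algorithm is admissible for every disturbance.

To bound the probability of an alarm, consider the process in which step 3 is always carried out, regardless of range and arrival. It agrees with the actual follower until its arrival or the alarm.

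Let $j$ be even. The error measured at $t_{j+1}$ is $w_j$. Let $\chi$ be the indicator of silence at that instant. By (1) and (8),
$$z_{j+2}=\kappa z_j+Y,\qquad Y=e^{-kh_{j+1}}w_j+\chi G_{j+1}w_j+w_{j+1}+\Delta,\tag{9}$$
where $\kappa=e^{-k(h_j+h_{j+1})}\in[1/2,1]$ and $\|\Delta\|\le2vh$.

Condition on the blocks that begin at or before $t_j$, which determine $z_j$. Up to an error of norm $C/\nu$, each of $w_j,w_{j+1}$ is a sum of at most $C\nu$ independent zero-mean terms of norm at most $C/\nu$. Hoeffding's inequality and the Cauchy–Schwarz inequality give
$$\mathbb Ee^{\|w_j\|/s}\le C,\qquad\mathbb Ee^{2\|Y\|/s}\le C.\tag{10}$$

Suppose $z_j\ne0$, and put $\theta\triangleq z_j/\|z_j\|$. Let $S$ be the contribution to $\theta^{\mathsf T}G_{j+1}w_j$ of the blocks that begin after $t_j$. At least $h\nu/4$ of these blocks lie entirely before $t_{j+1}$. By (8), the invertibility of $A$ and the nondegeneracy of $\mu$, each such block contributes variance at least $c/\nu^2$.

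Thus $\mathbb ES=0$, $\mathbb ES^2\ge cs^2$ and $\mathbb ES^4\le Cs^4$. By Hölder's inequality,
$$\mathbb E\min\{S,0\}=-\tfrac12\mathbb E|S|\le-\frac{(\mathbb ES^2)^{3/2}}{2(\mathbb ES^4)^{1/2}}\le-cs.$$
Step 3 makes $\chi\theta^{\mathsf T}G_{j+1}w_j=\min\{\theta^{\mathsf T}G_{j+1}w_j,0\}$. For small $\varepsilon$ and large $\nu$, it follows that
$$\mathbb E\,\theta^{\mathsf T}Y\le-cs+C/\nu+2\varepsilon sh\le-c_1s\tag{11}$$
for a constant $c_1>0$.

Let $D\triangleq\|z_{j+2}\|-\kappa\|z_j\|$. Then
$$|D|\le\|Y\|,\qquad D\le\theta^{\mathsf T}Y+\frac{\|Y\|^2}{2\kappa\|z_j\|}.$$
By (10) and (11), there is $C_1$ such that $\mathbb ED\le-c_1s/2$ whenever $\|z_j\|\ge C_1s$. In that case, the inequality $e^x\le1+x+x^2e^{|x|}$ gives
$$\mathbb Ee^{\alpha D/s}\le1-\alpha c_1/2+C\alpha^2\le1-c_2$$
for small constants $\alpha,c_2>0$. If instead $\|z_j\|<C_1s$, then (10) gives $\mathbb Ee^{\alpha\|z_{j+2}\|/s}\le C$. In both cases the conditional expectation satisfies
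$$\mathbb Ee^{\alpha\|z_{j+2}\|/s}\le(1-c_2)e^{\alpha\|z_j\|/s}+C.$$
Since $z_0=0$, we obtain $\mathbb Ee^{\alpha\|z_j\|/s}\le C$ unconditionally, for all even $j$.

The predictions for sweeps $j+1$ and $j+2$ miss their targets by at most $\|z_j\|+\|w_j\|+2vh$. We may assume $2vh\le\eta/6$. An alarm thus requires $\|z_j\|>\eta/6$ or $\|w_j\|>\eta/6$ for some follower and some even $j\le CT$. By Markov's inequality and a union bound, its probability is at most $CQTe^{-c\sqrt\nu}$.

Since $\nu\ge C_0\ln^2(LT)$, the product of this probability and (7) is at most $1$. Together with (6), this proves the theorem. $\blacksquare$

### C. Biasing the Messages

**Theorem 6.** If $\lambda_{\min}(A)V>\bar d$, then some admissible leader has $J\le CF(1)$ for every disturbance.

*Proof.* Fix $a$ with $\bar d<a<\lambda_{\min}(A)V$, and use the route with $s=1$. At each $t_j$ send $x(t_j)-b_j$. Here $G_jb_j$ is chosen as the point nearest to $-e^{-kh_j}z_j$ in the disk of radius $ah_j$ about the origin. Note that $b_0=0$.

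By (1) and (8),
$$z_{j+1}=e^{-kh_j}z_j+G_jb_j+w_j+\Delta,\qquad\|\Delta\|\le2\varepsilon h_j.$$
Also $\|w_j\|\le\bar dh_je^{\lambda_{\max}(A)h_j}$. For small $h$ and $\varepsilon$ we therefore have $\|w_j+\Delta\|\le ah_j$, and so
$$\|z_{j+1}\|\le\max\{\|z_j\|-ah_j,0\}+ah_j=\max\{\|z_j\|,ah_j\}.$$
Hence $\|z_j\|\le3ah/2\le\eta/2$ for small $h$, and every scheduled service is within range.

Between services, (8) gives
$$\|e\|\le e^{\lambda_{\max}(A)h_j}\big(\|b_j\|+\bar dh_j\big)\le\frac a{\lambda_{\min}(A)}+O(h+k)\le V$$
for small $h$ and large $T$. The leader is thus admissible, and (6) bounds its effort. $\blacksquare$

Combining the preceding results answers Problem 1.

**Theorem 7.** Under Assumption 1, the following hold.

1. If $A$ is invertible and Assumption 2 holds with $\nu\ge C_0\ln^2(LT)$, the least expected effort of a truthful leader is $\asymp F(\nu^{-1/2})$.
2. If $\lambda_{\min}(A)V>\bar d$, the least worst-case effort of an admissible leader is $\asymp F(1)$. So is the least expected effort.
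3. If $\lambda_{\min}(A)V<\bar d$, then for fixed $L$ and offsets $q_i$, the least worst-case effort of an admissible leader is $\Theta(T^{p+1})$ as $T\to\infty$.

*Proof.* The lower bounds are Theorems 3 and 4. The upper bounds are Theorem 5, Theorem 6 and, with direct sweeps from the start, (7). $\blacksquare$

**Remark 1.** Both herding leaders also satisfy the minimum dwell-time condition of [2] before arrival. It requires gaps longer than
$$T\ln\frac{\|\hat x_i\|}{\|\hat x_i\|-V}\le\frac{TV}{R_g-2V}\le\frac VK,$$
while our gaps are at least $h/2>V/K$ for large $K$. The MTL encoding of this condition in [2] also forbids staying near a follower after a service. We do not impose that stronger requirement, since the channel can be left off.

**Remark 2.** Herding moves the followers off their nominal paths. They nevertheless obey the same error bound $V$ and the same deviation bound (2) as under any admissible leader.

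## V. Application to the Quadrotor Model

In the case study of [2], the followers' horizontal dynamics have $A=I$, with $V=1$ and $\bar d\le0.04$ in the original units. The condition $\lambda_{\min}(A)V>\bar d$ does not depend on the units, and it holds there by a factor of at least 25.

The horizontal motion of the linearized quadrotor is a triple integrator driven by the angular rates. Its squared effort corresponds to $r=3$ and $p=2$. The case $r=p=1$ measures the distance flown.

The table evaluates Theorems 3 and 7 for large teams with these dynamics, when $\nu\ge C_0\ln^2(LT)$. Its entries are expected efforts in units of one sweep, $L^{(r+1)p}$.

| Leader | Quadrotor, $\nu=T$ | Distance flown, $\nu=T=Q$ |
|---|---|---|
| Any blind leader | $\ge cT$ | $\ge cQ$ |
| Best truthful leader | $\asymp\sqrt T$ | $\asymp\sqrt Q\ln Q$ |
| Best admissible leader | $\asymp1$ | $\asymp\ln Q$ |

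Disturbances that change more slowly help a truthful leader further. With $\nu=\lceil C_0\ln^2(LT)\rceil$, the quadrotor running our Algorithm 1 spends the effort of $O(\ln(LT))$ sweeps in expectation. With no disturbance, every truthful leader spends that of at least $cT$ sweeps.

These statements are analytic. They do not predict a gain for the three-robot simulation in [2].

## VI. Conclusion

We showed that the observer reset in the scheme of [2] lets the leader herd its followers. For dense planar teams and integrator-chain leaders, and under the hypotheses of Theorem 7, we determined the optimal effort up to constant factors with true and with biased messages. Leaders that schedule services from the estimates alone can miss both optima by an unbounded factor. Unequal gains, charging constraints and the boundary case $\lambda_{\min}(A)V=\bar d$ remain open.
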